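# The Convex Hull Barrier: A Ridge Function Approach to In-Between Uncertainty in Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian neural network should be confident where it has seen data and uncertain in the gaps between them. With one hidden layer, mean-field distributions are known to have difficulty representing this behaviour. However, the existing theorems concern only the ReLU activation and, in the Gaussian case, only specially placed line segments. We resolve the question for arbitrary activations and arbitrary factorised distributions. If no hyperplane splits the data region, for example if the region is connected, then the average predictive variance on a compact part of its convex hull is at most a constant times the average on the data. The constant does not depend on the width, the activation or the weight distribution. If an empty slab splits the data, a Gaussian mean-field tanh network obeys no such bound. We also quantify how much dependence is needed to overcome the barrier. When hidden units are correlated in blocks of size $r$, the logarithm of the largest variance ratio is $O(r)$, and it is $O(r^{1/(d-1)})$ when the data enclose the gap in $\mathbb R^d$. Both orders are attained. For ReLU the exact order is $\log r$.

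**Keywords:** Bayesian neural networks, in-between uncertainty, mean-field approximation, ridge functions, variational inference

## 1. Introduction

A principal reason for using a Bayesian neural network (BNN) is that it can signal when a prediction is unsupported by the data. Exact inference is rarely feasible, so the posterior is usually replaced by a distribution under which different hidden units are independent (Blundell et al., 2015; Gal and Ghahramani, 2016). Foong et al. (2019) observed that mean-field approximations of this kind often lack *in-between uncertainty*. They are about as confident in a gap between the data as they are on the data.

There are two possible explanations. The approximating family may contain a well-behaved distribution that the inference procedure fails to select, or it may contain none. In the first case a different objective or prior could help. In the second, the family itself must change.

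Earlier theory addresses both possibilities. Coker et al. (2022) studied the objective, and showed that for odd activations the optimal mean-field predictive distribution reverts to the prior as the width grows. Foong et al. (2020) studied the family. They proved that two hidden layers can approximate any continuous variance function, whereas one hidden layer satisfies restrictive variance inequalities. Those inequalities require the ReLU activation and a Gaussian or dropout distribution, and the Gaussian one holds only on special segments. Farquhar et al. (2020) emphasised the importance of such caveats. This leaves open whether the failure is caused by ReLU, by Gaussianity or by independence itself, and how much dependence is needed to repair it.

This paper answers these questions for networks with one hidden layer:

- **A Universal Barrier:** For every activation and every distribution with independent hidden units, the variance on the data controls the variance inside their convex hull, provided that no hyperplane splits the data (Theorem 1).
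- **A Geometric Dichotomy:** The proviso is necessary. Between clusters separated by a slab, Gaussian mean-field tanh networks can represent unlimited in-between uncertainty (Corollary 1).
- **Sharp Orders for the Required Dependence:** We bound the variance ratio achievable with blocks of $r$ correlated units and give matching constructions (Theorems 1–4). ReLU needs blocks of size polynomial in the desired ratio, while analytic activations need only polylogarithmic size.
- **Optimal Constants for ReLU:** The Gaussian inequality of Foong et al. (2020) is extended to every segment and simplex, with the best possible constants (Theorem 5).

The main tools are inequalities for sums of ridge functions whose constants do not depend on the ridge directions. Section 2 recalls the relevant background and Section 3 reduces the problem to deterministic networks. The results are stated in Section 4 and illustrated in Section 5. Section 6 lists the remaining questions, and Appendix A contains the proofs.

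## 2. Background

### 2.1 Factorised Distributions

For an activation $\phi:\mathbb R\to\mathbb R$, consider the network

$$f(x)=b_0+\sum_{i=1}^N a_i\,\phi(w_i\cdot x+b_i),\qquad x\in\mathbb R^d, \tag{1}$$

with random parameters, and write $v(x):=\operatorname{Var}f(x)$. In the *Gaussian mean-field* family all scalar parameters are independent Gaussians. Degenerate Gaussians are allowed throughout.

### 2.2 Known Limits on the Predictive Variance

Let $\phi$ be ReLU and let $x$ lie on the segment $[p,q]$. For the Gaussian mean-field family, Foong et al. (2020, Theorem 1) proved that

$$v(x)\le v(p)+v(q) \tag{2}$$

in two situations. In the first, the segment contains the origin and $x$ is nearer to the origin than both endpoints. In the second, the segment crosses a coordinate hyperplane orthogonally and $x$ is nearer to that hyperplane than both endpoints. For dropout on the hidden units they showed that $v$ is convex. As we shall see, nothing like (2) holds for tanh, so a general result has to take a different form.

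### 2.3 Sums of Ridge Functions

A *ridge function* with direction $\omega$, $|\omega|=1$, is a map $x\mapsto g(\omega\cdot x)$. Removing one direction at a time by finite differences is a standard technique for studying their sums (Pinkus, 2015). Stability of such sums for a fixed set of directions was studied by Petersen et al. (1979).

Here the directions are random and may nearly coincide, so estimates that are uniform in the directions are essential. The closest analogue is the Turán–Nazarov inequality for exponential sums, whose constant is independent of the frequencies (Nazarov, 1993). We borrow from that literature the use of Newton interpolation. The proof of Theorem 2 adapts the classical Malgrange–Hörmander method of dividing by a polynomial in the complex domain (Hörmander, 1983), keeping track of the degree.

## 3. Methods

### 3.1 The Variance Contrast

Let $S\subset\mathbb R^d$ be a nonempty bounded open set, representing the region that the data occupy. Let $K$ be a compact set of test inputs.

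**Definition 1 (Block law and contrast).** A distribution for the parameters of (1) is an *$r$-block law* if $\mathbb Ef(x)^2<\infty$ for all $x$ and the hidden units can be partitioned into blocks $B$ of size at most $r$ such that $b_0$ and the collections $(a_i,w_i,b_i)_{i\in B}$ are mutually independent. The *contrast* $\Lambda_r$ is the least constant such that

$$\int_K v\le\Lambda_r\int_S v$$

for every width $N$ and every $r$-block law. If there is no such constant, $\Lambda_r=\infty$.

**Remark 1.** Nothing is assumed about the distribution within a block. The case $r=1$ includes Gaussian mean-field, independent spike-and-slab weights, dropout of hidden units or individual weights, and full covariance within each unit.

**Remark 2.** If the input density is bounded below on $S$, then $\int_S v$ is at most a constant times the expected variance at a fresh in-distribution input. A bound on $\Lambda_r$ therefore says that in-distribution confidence forces confidence on $K$, whichever prior, objective or optimiser is used.

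**Remark 3.** The predictive mean imposes no further constraint, since adding deterministic units changes the mean and leaves $v$ unchanged.

### 3.2 Reduction to Deterministic Networks

**Assumption 1 (Activation).** The function $\phi$ is Borel measurable, locally bounded and not identically zero.

Let $\mathcal N_n$ be the set of functions $\sum_{i=1}^n c_i\phi(w_i\cdot x+b_i)$. Let $\Gamma_n\in[0,\infty]$ be the least constant with $\int_KF^2\le\Gamma_n\int_SF^2$ for all $F\in\mathcal N_n$. This inequality extends to locally uniform limits of elements of $\mathcal N_n$.

**Lemma 1.** *Under Assumption 1, $\Gamma_r\le\Lambda_r\le\Gamma_{2r}$.*

*Proof.* Let $f_B$ be the contribution of block $B$ and let $f_B'$ be an independent copy. Independent summands of a square-integrable variable are square-integrable, so

$$v(x)=\operatorname{Var}b_0+\tfrac12\sum_B\mathbb E\big(f_B(x)-f'_B(x)\big)^2 .$$

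Constants and the differences $f_B-f_B'$ belong to $\mathcal N_{2r}$. Tonelli's theorem gives the upper bound.

For the lower bound, take $F\in\mathcal N_r$ with coefficients $c_i$. Keep its hidden layer fixed and set $a_i=c_iZ$ for a single standard Gaussian $Z$. This is a Gaussian $r$-block law with $v=F^2$. ∎

The second construction is the rank-one case of pushing a Gaussian process through a linear map from functions to output weights, as in Matsubara et al. (2021).

**Remark 4.** For $\phi\in C^1$ the upper bound also covers networks linearised in their parameters, as in a block-diagonal Laplace approximation. In that case $f_B-f_B'$ is a directional derivative with respect to the parameters, and hence a locally uniform limit of elements of $\mathcal N_{2r}$.

## 4. Theoretical Assessment

**Notation:** Assumption 1 and $d\ge2$ are in force unless stated otherwise. We write $\|F\|_U$ for the norm of $L^2(U)$, $B(x,\delta)$ for an open ball and $\operatorname{conv}$ for the convex hull. The positive constants $c,C$ may change from line to line and never depend on $N$ or $r$.

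### 4.1 Geometry of the Data

We consider two senses in which $K$ can lie between the data.

**Assumption 2 (Unsplit data).** Every hyperplane that meets $\operatorname{conv}S$ also meets $S$, and $K\subset\operatorname{conv}S$.

The first condition says that every one-dimensional projection of $S$ is an interval. It holds for all connected sets. It also holds for disconnected sets that interlock, such as two interleaved crescents.

**Assumption 3 (Enclosing data).** There are $0<\delta\le R$ and an open set $\Omega\supset K$, contained in a ball of radius $R$, such that the open $\delta$-neighbourhood of $\partial\Omega$ lies in $S$.

### 4.2 Upper Bounds on the Contrast

Our main result applies to all activations at once.

**Theorem 1.** *Under Assumption 2 there is a constant $C$, depending only on $S$ and $K$, such that*

$$\Lambda_r\le e^{Cr}\qquad\text{for every activation and every } r\ge1 .$$

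*Proof.* See Appendix A.2. ∎

Data that surround the gap impose a stronger restriction.

**Theorem 2.** *Under Assumption 3, let $m$ be the least positive integer with $\binom{m+d-1}{d-1}>2r$. Then, for every activation,*

$$\Lambda_r\le (C_dR/\delta)^{2m},$$

*where $C_d$ depends only on $d$. In particular $\Lambda_r\le\exp(Cr^{1/(d-1)})$, with $C$ depending only on $d$ and $R/\delta$.*

*Proof.* See Appendix A.3. ∎

**Remark 5.** Consider a continuous variance function that vanishes on a spherical shell and is positive inside it. Theorem 2 shows that it cannot be approximated with blocks of bounded size. Thus, for $d\ge2$, no activation allows one mean-field hidden layer to approximate every variance function.

**Remark 6.** For spherical averages the bound is free of the dimension. Let $\bar v(t)$ be the mean of $v$ on the sphere of radius $t$. Applying the two-dimensional case of Theorem 2 on each plane through the origin, and averaging over planes, gives

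$$\int_0^R\bar v(t)\,t\,dt\le (C_2R/\delta)^{4r}\int_{R-\delta}^{R+\delta}\bar v(t)\,t\,dt .$$

For ReLU, leaky ReLU and similar activations, dependence is far less effective.

**Theorem 3.** *Under Assumption 2, suppose that $\phi$ is piecewise polynomial with finitely many pieces. Then $\Lambda_r\le Cr^C$, with $C$ depending only on $S$, $K$ and $\phi$.*

*Proof.* See Appendix A.4. ∎

### 4.3 Lower Bounds on the Contrast

**Theorem 4.** *Let $x_0$ be an interior point of $K$ outside the closure $\bar S$. The following bounds are achieved by Gaussian laws, in (b)–(d) for all sufficiently large $r$.*

*(a) Suppose that a hyperplane through $x_0$ misses $\bar S$, and that $\phi$ is bounded with different limits at $\pm\infty$. Then $\Lambda_1=\infty$, already within the Gaussian mean-field family.*

*(b) Suppose that, for some linear map $\pi:\mathbb R^d\to\mathbb R^2$, the point $\pi x_0$ lies in the unbounded component of $\mathbb R^2\setminus\pi\bar S$. If $\phi$ is real analytic and not a polynomial, then $\Lambda_r\ge e^{cr}$.*

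*(c) If $\phi$ is real analytic and not a polynomial, then $\Lambda_r\ge\exp(cr^{1/d})$. There is also a fixed bounded smooth activation $\phi_*$ for which $\Lambda_r\ge\exp(cr^{1/(d-1)})$.*

*(d) If $\phi$ is as in Theorem 3 and is not almost everywhere equal to a polynomial, then $\Lambda_r\ge cr$.*

*Proof.* See Appendix A.5. ∎

Together with Theorem 1, this identifies exactly when independence alone rules out in-between uncertainty.

**Corollary 1.** *Let $\mathcal D\subset\mathbb R^d$ be nonempty and compact, and let $S$ be its open $\varepsilon$-neighbourhood.*

1. *If every hyperplane that meets $\operatorname{conv}\mathcal D$ meets $\mathcal D$, then for every $\varepsilon>0$ and compact $K\subset\operatorname{conv}S$, the contrast $\Lambda_1$ is bounded uniformly over all activations.*
2. *Otherwise, for all small $\varepsilon$, there is a closed ball $K\subset\operatorname{conv}S$ on which Gaussian mean-field tanh networks have unbounded contrast.*

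*Proof.* In the first case every one-dimensional projection of $\mathcal D$ is an interval. The same is then true of $S$, and Theorem 1 applies. In the second case a hyperplane through some $x_0\in\operatorname{conv}\mathcal D$ has positive distance from $\mathcal D$. Apply Theorem 4(a) to a small ball about $x_0$. ∎

**Remark 7.** The proof of Theorem 4(a) produces variance bumps concentrated arbitrarily near any chosen hyperplane. Hence the integral over $K$ in Theorem 1 cannot be replaced by a point value, and (2) has no analogue for tanh. When $d=1$, nonnegative combinations of these bumps approximate every nonnegative continuous function on a compact interval. A lack of in-between uncertainty in a sufficiently wide one-dimensional tanh network must therefore come from the inference procedure.

### 4.4 Pointwise Bounds for ReLU

Gaussian mean-field ReLU networks remain restricted even between separated clusters. With the conventions $0/0=0$ and $t/0=\infty$ for $t>0$, define

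$$A(x,p):=\max\Big\{1,\ \max_{1\le j\le d}x_j^2/p_j^2\Big\}.$$

**Theorem 5.** *Let $d\ge1$, let $\phi$ be ReLU and let $x\in\operatorname{conv}\{p^1,\dots,p^k\}$. If each $A(x,p^i)$ is finite, then every Gaussian mean-field network satisfies*

$$v(x)\le\sum_{i=1}^kA(x,p^i)\,v(p^i).$$

*Conversely, suppose that the $p^i$ are affinely independent and $x$ is in the relative interior of their convex hull. Then any inequality $v(x)\le\sum_iB_i\,v(p^i)$ with finite constants that holds for the whole family has $B_i\ge A(x,p^i)$ for all $i$.*

*Proof.* See Appendix A.6. ∎

In both situations of Section 2.2 we have $A(x,p)=A(x,q)=1$, which recovers (2).

## 5. Examples

Consider three data regions, with $K$ a closed ball in the gap: two clusters separated by a slab, a planar horseshoe, and a spherical shell in $\mathbb R^d$. Table 1 collects the resulting orders. For the separated clusters, the ReLU entry follows because three units form a hat function supported in the empty slab.

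| Data region | ReLU | tanh | Supremum over activations |
|---|---|---|---|
| Separated clusters | $\infty$ for $r\ge3$ | $\infty$ for $r\ge1$ | $\infty$ for $r\ge1$ |
| Horseshoe | $\Theta(\log r)$ | $\Theta(r)$ | $\Theta(r)$ |
| Spherical shell | $\Theta(\log r)$ | between $r^{1/d}$ and $r^{1/(d-1)}$ | $\Theta(r^{1/(d-1)})$ |

*Table 1: The order of $\log\Lambda_r$ as $r\to\infty$.*

Suppose that after $n$ observations the exact posterior variance is of order $n^{-\gamma}$ on the shell and of order one in the hole. With the best activation, blocks of order $(\log n)^{d-1}$ are necessary and sufficient to match this contrast. With ReLU the block size must grow as a power of $n$. Increasing the width does not reduce either requirement.

## 6. Conclusion

With one hidden layer, independence between units rules out unlimited in-between uncertainty whenever no hyperplane splits the data. The obstruction holds for every activation and every distribution of the individual units, and it can be removed only by correlating a growing number of them. The following questions are not resolved here:

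- What is the exact exponent for tanh in the last row of Table 1? Both ends of the range occur for some activation: $1/(d-1)$ for $\phi_*$ and $1/d$ for the sine function (Appendix A.3).
- Does the order in Theorem 2 persist if one assumes only that every line meeting $\operatorname{conv}S$ meets $S$?
- What is the optimal power of $r$ in Theorem 3?

## Appendix A. Supplementary Material

By Lemma 1, it suffices in Theorems 1–3 to bound $\|F\|_K$ in terms of $\|F\|_S$ for $F\in\mathcal N_{2r}$.

### A.1 Technical Lemmas

Under Assumption 2, fix $x_*\in S$. Since $\operatorname{conv}S$ is open, it contains a closed $\rho_*$-neighbourhood $G$ of $\operatorname{conv}(K\cup\{x_*\})$ for some $\rho_*>0$. Decreasing $\rho_*$, we may assume that $B(x_*,\rho_*)\subset S$. The set $G$ is compact and convex.

**Lemma 2.** *There is $\delta\in(0,\rho_*]$ such that, for each $x\in G$ and unit vector $\omega$, some point $y$ satisfies $\omega\cdot(y-x)=0$ and $B(y,\delta)\subset S$.*

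*Proof.* For a given pair $(x,\omega)$, Assumption 2 provides a ball $B(y_0,2\delta_0)\subset S$ centred on the corresponding hyperplane. For all nearby pairs, the projection of $y_0$ onto the new hyperplane is within $\delta_0$ of $y_0$, so the radius $\delta_0$ works. The set of pairs is compact. ∎

Let $\mathsf c_k$ denote the sum of all monomials of total degree $k$ in its arguments.

**Lemma 3.** *For $M\ge n$ and commuting linear operators $T,Z_1,\dots,Z_n$,*

$$T^M=\sum_{i=0}^{n-1}\mathsf c_{M-i}(Z_1,\dots,Z_{i+1})\prod_{j=1}^i(T-Z_j)+\mathsf c_{M-n}(Z_1,\dots,Z_n,T)\prod_{j=1}^n(T-Z_j). \tag{3}$$

*In $i+1$ variables, $\mathsf c_{M-i}$ has $\binom Mi$ monomials.*

*Proof.* The divided difference of $t^M$ at $z_1,\dots,z_{i+1}$ is $\mathsf c_{M-i}(z_1,\dots,z_{i+1})$. Thus (3) is Newton's interpolation formula with remainder, which is a polynomial identity. ∎

**Lemma 4.** *If $I$ is a polynomial of degree at most $D$ on $\mathbb R^q$ and $0<\rho\le R$, then*

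$$\int_{B(z,R)}|I|\le C_{D,q}\,(R/\rho)^{D+q}\int_{B(z,\rho)}|I| .$$

*Proof.* Rescale to $z=0$ and $\rho=1$. By equivalence of norms, the $L^1$ norm on the unit ball controls the coefficients of $I$. ∎

### A.2 Proof of Theorem 1

Let $F=\sum_{j=1}^ng_j(\omega_j\cdot x)$, with arbitrary unit vectors $\omega_j$ and locally bounded Borel functions $g_j$. We show that

$$\|F\|_K\le e^{Cn}\|F\|_S. \tag{4}$$

Write $T_hF:=F(\cdot+h)$ and $\Delta_h:=T_h-I$. A *stencil* is a finite sum $A=\sum_hc_hT_h$. Its *mass* is $\sum|c_h|$ and its *reach* is the largest $|h|$ that occurs. Stencils commute and map each ridge function to a ridge function with the same direction. Also, $\|AF\|_{B(y,t)}$ is at most the mass times $\|F\|_{B(y,\,t+\text{reach})}$.

Take $\delta$ from Lemma 2, and put $R:=\operatorname{diam}S$ and $\epsilon:=\delta/(8R)$. Call $J\subset\{1,\dots,n\}$ *narrow* if there is a unit vector $\omega$ such that $|u\cdot\omega_j|\le\epsilon|u|$ for all $u\perp\omega$ and $j\in J$. The empty set is narrow.

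**Step 1: Splitting into narrow sums.** Let $|h|\le\epsilon\delta/(4n)$. We claim that $\Delta_h^n$ is a sum of at most $2^n$ stencils $A$, each of mass at most $2^n$ and reach at most $\delta/4$, such that $AF$ is a sum of ridge functions with directions indexed by a narrow set.

We show by induction on $i$ that $\Delta_h^i$ is a sum of at most $2^i$ stencils $A$, of mass at most $2^i$ and reach at most $i|h|/\epsilon$, where each $AF$ uses a set $J$ of directions that is narrow or has size at most $n-i$. This is trivial for $i=0$.

Consider a term $A$ at stage $i$. If its set $J$ is narrow, replace $A$ by $\Delta_hA$. Otherwise choose $j\in J$. Since $\omega_j$ does not witness narrowness, there are $l\in J$ and a unit vector $e\perp\omega_j$ with $|e\cdot\omega_l|>\epsilon$. Put

$$h':=\frac{h\cdot\omega_l}{e\cdot\omega_l}\,e,\qquad\text{so that}\qquad \Delta_h=(T_{h'}-I)+(T_h-T_{h'}).$$

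The first bracket annihilates ridge functions with direction $\omega_j$, because $h'\cdot\omega_j=0$. The second annihilates those with direction $\omega_l$, because $h'\cdot\omega_l=h\cdot\omega_l$. Each bracket has mass at most $2$ and reach at most $|h|/\epsilon$. Multiplying $A$ by the two brackets gives two terms, each with a smaller set of directions. This completes the induction, and the case $i=n$ is the claim.

**Step 2: Transporting a narrow sum.** Let $H$ be a sum of at most $n$ ridge functions whose directions are narrow with witness $\omega$. Let $u\perp\omega$ with $|u|\le R$, and put $M:=n\lceil1/\epsilon\rceil$. We claim that $T_uH=A'H$ for a stencil $A'$ of mass at most $3^M$ and reach at most $\delta/4$.

After adding zero summands with direction $\omega$, we may assume that $H$ has exactly $n$ summands, with directions $\omega'_1,\dots,\omega'_n$. Set

$$T:=T_{u/M},\qquad Z_j:=T_{(u\cdot\omega'_j)\omega'_j/M}.$$

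The operator $T-Z_j$ annihilates the $j$th summand, so the last term of (3) annihilates $H$. Let $A'$ be the sum of the other terms. Its mass is at most $\sum_i\binom Mi2^i\le3^M$. Each of its monomials has total degree $M$ and degree less than $n$ in $T$. Its reach is therefore at most $nR/M+\epsilon R\le2\epsilon R=\delta/4$.

**Step 3: Bounding differences on $G$.** Let $x\in G$ and let $A$ be one of the stencils in Step 1, with witness $\omega$. Choose $y$ by Lemma 2, and apply Step 2 with $H=AF$ and $u=x-y$. Then

$$\|AF\|_{B(x,\delta/2)}=\|A'AF\|_{B(y,\delta/2)}\le3^M2^n\|F\|_S .$$

Summing over $A$ and covering $G$ by finitely many such balls gives

$$\|\Delta_h^nF\|_G\le e^{Cn}\|F\|_S\qquad\text{whenever }|h|\le\epsilon\delta/(4n). \tag{5}$$

**Step 4: Recovering $F$ on $K$.** Let $x\in K$, $M':=n\lceil4R/(\epsilon\delta)\rceil$ and $h:=(x-x_*)/M'$, so that (5) applies. Identity (3) with all $Z_j=I$ reads

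$$T_{x-x_*}=\sum_{i<n}\binom{M'}i\Delta_h^i+\mathsf c_{M'-n}(I,\dots,I,T_h)\,\Delta_h^n .$$

The first sum has mass at most $3^{M'}$ and reach at most $n|h|\le\delta/2$. The stencil multiplying $\Delta_h^n$ has mass at most $2^{M'}$. It involves only the shifts $ih$ with $0\le i\le M'$, and these carry $B(x_*,\delta/2)$ into $G$. Applying the identity to $F$ and taking norms on $B(x_*,\delta/2)$ yields

$$\|F\|_{B(x,\delta/2)}\le3^{M'}\|F\|_S+2^{M'}\|\Delta_h^nF\|_G\le e^{Cn}\|F\|_S .$$

A finite cover of $K$ proves (4). Taking $n=2r$ and squaring proves the theorem. ∎

### A.3 Proof of Theorem 2

The proof rests on an estimate for solutions of an arbitrary differential equation with constant coefficients.

**Proposition 1.** *Under Assumption 3, let $P\ne0$ be a complex polynomial of degree at most $m$, where $m\ge1$. If $F\in L^2_{\rm loc}(\mathbb R^d)$ satisfies $P(\partial)F=0$ as a distribution, then $\|F\|_\Omega\le(C_dR/\delta)^m\|F\|_S$.*

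*Proof.* Translate so that $\Omega\subset B(0,R)$.

**Localisation.** Let $\kappa$ be a smooth probability density supported in $B(0,\delta/(4m))$, with $\|\partial_j\kappa\|_{L^1}\le C_dm/\delta$ for each $j$. Let $\chi$ be the indicator of the $\delta/2$-neighbourhood of $\Omega$, convolved $m$ times with $\kappa$. Then $\chi=1$ on $\Omega$ and $\operatorname{supp}\chi\subset B(0,2R)$. For $0<|\alpha|\le m$, the derivative $\partial^\alpha\chi$ is supported in $S$ and bounded by $(C_dm/\delta)^{|\alpha|}$.

Put $u_\alpha:=(\partial^\alpha\chi)F$ and $P^{(\alpha)}:=\partial^\alpha P$. The transpose of Leibniz's rule gives

$$0=\chi P(\partial)F=\sum_{|\alpha|\le m}\frac{(-1)^{|\alpha|}}{\alpha!}P^{(\alpha)}(\partial)u_\alpha .$$

The functions $\tilde u_\alpha(\zeta):=\int u_\alpha(x)e^{-\zeta\cdot x}dx$ are entire on $\mathbb C^d$, and the last display becomes

$$P(\zeta)\,\tilde u_0(\zeta)=-\sum_{0<|\alpha|\le m}\frac{(-1)^{|\alpha|}}{\alpha!}P^{(\alpha)}(\zeta)\,\tilde u_\alpha(\zeta). \tag{6}$$

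**Division by $P$.** Fix $\xi\in\mathbb R^d$ and put $\lambda:=m/R$. Write $Q(z):=P(i\xi+\lambda z)=\sum_\beta q_\beta z^\beta$ and $L:=\sum_\beta|q_\beta|>0$. On the torus $\mathbb T^d=\{z:|z_1|=\dots=|z_d|=1\}$,

$$\sum_\alpha\frac{|\partial^\alpha Q(z)|}{\alpha!}\le\sum_\beta|q_\beta|\,2^{|\beta|}\le2^mL .$$

Since $\partial^\alpha Q(z)=\lambda^{|\alpha|}P^{(\alpha)}(i\xi+\lambda z)$, equation (6) implies that

$$|Q(z)|\,|\tilde u_0(i\xi+\lambda z)|\le2^mL\,W(\xi,z),\qquad W(\xi,z):=\sum_{0<|\alpha|\le m}\lambda^{-|\alpha|}|\tilde u_\alpha(i\xi+\lambda z)| .$$

Let $dz$ be the uniform probability measure on $\mathbb T^d$. Mahler (1962) proved that a polynomial of degree at most $m$ in each variable satisfies $L\le2^{dm}\exp\int\log|Q|\,dz$. Combining this with the sub-mean-value property of $\log|\tilde u_0|$ in each variable, and then Jensen's inequality, we obtain

$$|\tilde u_0(i\xi)|\le\exp\int\log|\tilde u_0(i\xi+\lambda z)|\,dz\le2^{(d+1)m}\int W(\xi,z)\,dz .$$

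**Taking norms.** For $|x|\le2R$ and $z\in\mathbb T^d$ we have $|e^{-\lambda z\cdot x}|\le e^{2\sqrt d\,m}$. Minkowski's inequality and Plancherel's theorem in $\xi$ now give

$$\|\chi F\|_{\mathbb R^d}\le2^{(d+1)m}e^{2\sqrt d\,m}\sum_{0<|\alpha|\le m}(C_dR/\delta)^{|\alpha|}\,\|F\|_S .$$

The sum has at most $(m+1)^d\le2^{dm}$ terms, and $R\ge\delta$. Enlarging $C_d$ finishes the proof. ∎

*Proof of Theorem 2.* Let $F\in\mathcal N_{2r}$ have directions $\omega_1,\dots,\omega_{2r}$. The homogeneous polynomials of degree $m$ form a space of dimension $\binom{m+d-1}{d-1}>2r$. Hence one of them, $P\neq0$, vanishes at every $\omega_j$. Since $P(\partial)\,g(\omega\cdot x)=P(\omega)\,g^{(m)}(\omega\cdot x)$ as distributions, we have $P(\partial)F=0$. Proposition 1 applies, and $m\le C_dr^{1/(d-1)}$. ∎

When $\phi=\sin$, the function $F$ is a combination of at most $4r$ exponentials $e^{\zeta\cdot x}$. Some nonzero polynomial of degree $O(r^{1/d})$ vanishes at all these $\zeta$. Proposition 1 then gives $\Lambda_r\le\exp(Cr^{1/d})$, which matches Theorem 4(c).

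### A.4 Proof of Theorem 3

Let $D$ bound the degrees of the pieces of $\phi$. Call a function an *$n$-spline* if it equals almost everywhere

$$\Pi+\sum_j\Pi_j\mathbf 1_{H_j^+},$$

where $\Pi$ and the $\Pi_j$ are polynomials of degree at most $D$, and the $H_j^+$ are half-spaces bounded by at most $n$ distinct hyperplanes $H_j$. Either side of $H_j$ may be used, after adjusting the polynomials. Every element of $\mathcal N_{2r}$ is an $n$-spline with $n\le Cr$.

Fix a ball $\mathcal B\supset S$. The next lemma removes all hyperplanes that cross a given segment in the data, at polynomial cost.

**Lemma 5.** *Suppose that $|a-b|=4\delta$ and that the $\delta$-neighbourhood of $[a,b]$ lies in $S$. Every $n$-spline $F$ can be written as $F_1+F_2$, where*

$$\|F_1\|_{\mathcal B}\le Cn^{2D+d+1}\|F\|_S$$

*and $F_2$ is an $n$-spline using only those hyperplanes of $F$ that do not separate $B(a,\delta)$ from $B(b,\delta)$. The constant depends only on $\delta$, $\mathcal B$ and $D$.*

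*Proof.* Use orthogonal coordinates $(z,t)\in\mathbb R^{d-1}\times\mathbb R$ in which $a=(0,0)$ and $b=(0,4\delta)$. Each $H_j$ that is not parallel to the $t$-axis is the graph of an affine function $\tau_j(z)$.

Choose $z_0,t_a,t_b$ uniformly at random subject to $|z_0|,|t_a|,|t_b-4\delta|<\delta/4$. Put $a':=(z_0,t_a)$, $b':=(z_0,t_b)$ and $\rho:=c_d\delta/n^2$. We require that:

- $a'$ and $b'$ have distance greater than $\rho$ from every $H_j$;
- $z_0$ has distance greater than $\rho$ from every set $\{\tau_j=\tau_l\}$ with $j\ne l$.

Each set $\{\tau_j=\tau_l\}$ is empty or a hyperplane of $\mathbb R^{d-1}$. So each of these $O(n^2)$ conditions fails with probability at most $C_d\rho/\delta$, and for small $c_d\le1/2$ some choice satisfies them all.

Label the hyperplanes crossed by $[a',b']$ as $H_1,\dots,H_k$ in order, with $H_i^+=\{t>\tau_i(z)\}$. They include every hyperplane of $F$ that separates $B(a,\delta)$ from $B(b,\delta)$. The remaining hyperplanes miss the convex hull of $B(a',\rho)\cup B(b',\rho)$, which lies in $S$. For $|z-z_0|<\rho$ we have

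$$t_a<\tau_1(z)<\dots<\tau_k(z)<t_b .$$

Let $\Pi^0$ be the polynomial that agrees with $F$ on $B(a',\rho)$, and put $\Pi^i:=\Pi^0+\Pi_1+\dots+\Pi_i$. Then $F=\Pi^k$ on $B(b',\rho)$. For $0<i<k$, we have $F=\Pi^i$ on the layer $\{|z-z_0|<\rho,\ \tau_i(z)<t<\tau_{i+1}(z)\}$.

Define $F_1:=\Pi^0+\sum_{i\le k}\Pi_i\mathbf 1_{H_i^+}$. The remainder $F_2=F-F_1$ does not use $H_1,\dots,H_k$. If $k\ge1$, summation by parts gives

$$F_1=\Pi^0\mathbf 1_{\{t\le\tau_1\}}+\sum_{i=1}^{k-1}\Pi^i\big(\mathbf 1_{\{t>\tau_i\}}-\mathbf 1_{\{t>\tau_{i+1}\}}\big)+\Pi^k\mathbf 1_{\{t>\tau_k\}} .$$

By Lemma 4, both $\|\Pi^0\|_{\mathcal B}^2$ and $\|\Pi^k\|_{\mathcal B}^2$ are at most $C\rho^{-2D-d}\|F\|_S^2$. This bounds the two end terms and also handles $k=0$. For a middle term, set

$$I_i(z):=\int_{\tau_i(z)}^{\tau_{i+1}(z)}\Pi^i(z,t)^2\,dt ,$$

which is a polynomial of degree at most $2D+1$. For every $z$, the square of the $i$th middle term has $t$-integral $|I_i(z)|$, whichever of the two graphs is higher. The integral of $|I_i|$ over $B(z_0,\rho)$ is the integral of $F^2$ over the $i$th layer. Lemma 4 in $d-1$ variables therefore bounds the squared norm of this term on $\mathcal B$ by $C\rho^{-2D-d}\|F\|_S^2$ as well. Summing the norms of at most $n+1$ terms proves the lemma. ∎

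*Proof of Theorem 3.* Any hyperplane that meets $G$ contains a point $y\in S$. Let $e$ be its unit normal, choose $\delta$ with $B(y,3\delta)\subset S$, and set $a=y-2\delta e$ and $b=y+2\delta e$. This hyperplane and all nearby ones separate $B(a,\delta)$ from $B(b,\delta)$. The set of hyperplanes meeting $G$ is compact, so finitely many triples $(a,b,\delta)$ account for all of them. The triples depend only on $S$ and $K$.

Apply Lemma 5 for each triple in turn, each time to the remainder from the previous step. Each step multiplies the bound on the $L^2(S)$ norm of the remainder by at most $Cn^C$. We obtain $F=F'+F''$ with

$$\|F'\|_{\mathcal B}+\|F''\|_S\le Cn^C\|F\|_S ,$$

where no hyperplane of $F''$ meets $G$. Thus $F''$ is a single polynomial of degree at most $D$ on the convex set $G$. Since $B(x_*,\rho_*)\subset S\cap G$, Lemma 4 gives $\|F''\|_G\le C\|F''\|_S$. Hence $\|F\|_K\le Cn^C\|F\|_S$. ∎

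### A.5 Proof of Theorem 4

Let $Z$ be a standard Gaussian variable with distribution function $\Phi$. In (b)–(d) it suffices, by Lemma 1, to bound $\Gamma_r$ from below. If $\phi$ is analytic and not a polynomial, each of its derivatives has only countably many zeros. We then fix $t_0$ with $\phi^{(l)}(t_0)\ne0$ for all $l\ge0$.

**Part (a).** Let $\omega$ be a unit normal to the hyperplane and put $\ell(x):=\omega\cdot(x-x_0)$. Then $|\ell|\ge\eta$ on $S$ for some $\eta>0$. The single unit $f(x)=\phi(\lambda\ell(x)+\lambda sZ)$ is a Gaussian mean-field network. As $\lambda\to\infty$, bounded convergence gives

$$v(x)\to\big(\phi(\infty)-\phi(-\infty)\big)^2\,\Phi\big(\ell(x)/s\big)\,\Phi\big(-\ell(x)/s\big),$$

and the integrals over $K$ and $S$ converge too. For small $s$, the limit has integral at least $cs$ over $K$ and at most $Ce^{-\eta^2/(2s^2)}$ over $S$. Let $s\to0$.

**Part (b).** Identify $\mathbb R^2$ with $\mathbb C$ and write $z=\pi x$. By Runge's theorem there is a complex polynomial $q$ with $|q|\le1$ on $\pi\bar S$ and $|q(\pi x_0)|>2$. Then $|q(z)|\ge2$ for $x$ in some ball $U\subset K$. Both $\operatorname{Re}q(z)^m$ and $\operatorname{Im}q(z)^m$ are bounded by $1$ on $S$, and one of them has squared norm at least $4^m|U|/2$ on $K$.

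Put $n:=m\deg q$ and let $\theta$ range over the $(2n+1)$th roots of unity. For $0\le l\le n$, Taylor expansion gives

$$\frac1{2n+1}\sum_\theta\theta^l\,\phi\big(t_0+\epsilon\operatorname{Re}(\bar\theta z)\big)=\frac{\phi^{(l)}(t_0)}{l!}\Big(\frac{\epsilon z}2\Big)^l+O(\epsilon^{l+1}),$$

uniformly on bounded sets. Indeed, the term of order $k\le l$ contains the powers $\theta^{l+k-2j}$ with $0\le j\le k$. These exponents lie in $[0,2n]$, so they average to zero unless $j=k=l$.

The same $2n+1$ units serve every $l$. Taking linear combinations and letting $\epsilon\to0$ shows that $\operatorname{Re}q(z)^m$ and $\operatorname{Im}q(z)^m$ are locally uniform limits of elements of $\mathcal N_{2n+1}$. Therefore $\Gamma_{2m\deg q+1}\ge c\,4^m$.

**Part (c).** Choose $\eta$ with $B(x_0,\eta)\subset K$ and $\operatorname{dist}(x_0,S)\ge2\eta$, and choose $R>\sup_{x\in S}|x-x_0|$. The polynomial $g(x):=(1-|x-x_0|^2/R^2)^m$ has degree $n=2m$, and

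$$\frac{\int_Kg^2}{\int_Sg^2}\ge c\left(\frac{1-\eta^2/R^2}{1-4\eta^2/R^2}\right)^{2m}.$$

It remains to count the units needed to approximate $g$ arbitrarily well on $S\cup K$.

For analytic $\phi$ we follow Mhaskar (1996). We have $\partial_w^\alpha\phi(t_0+w\cdot x)|_{w=0}=\phi^{(|\alpha|)}(t_0)\,x^\alpha$. Finite differences on the grid $w\in\epsilon\{0,\dots,n\}^d$ approximate all these derivatives with $|\alpha|\le n$. Hence $(n+1)^d$ units suffice.

For the second claim we use an idea of Maiorov and Pinkus (1999). Let $p_1,p_2,\dots$ be polynomials that are dense in the unit ball of $C[-1,1]$. Choose a bounded smooth $\phi_*$ with $\phi_*(3k+t)=p_k(t)$ for $|t|\le1$. On a bounded set, every continuous ridge function is a uniform limit of single $\phi_*$ units.

Now $g$ is a sum of $(n+1)^{d-1}$ ridge polynomials, with weight vectors $w\in\{1\}\times\{0,\dots,n\}^{d-1}$. To see this, let $l\le n$. No nonzero homogeneous polynomial $P$ of degree $l$ vanishes on this grid, and $P(\partial)(w\cdot x)^l=l!\,P(w)$. By duality, the powers $(w\cdot x)^l$ span the homogeneous polynomials of degree $l$. Hence $(n+1)^{d-1}$ units suffice.

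**Part (d).** We discretise a ridgelet representation by Monte Carlo, as in Barron (1993) and Murata (1996). Let $D$ bound the degrees of the pieces of $\phi$. For a suitable step $h$, the function $\psi:=\Delta_h^{D+1}\phi$ is bounded, compactly supported and not almost everywhere zero. Choose $\xi\ne0$ with $\hat\psi:=\int\psi(t)e^{-i\xi t}dt\ne0$, so that

$$e^{i\xi t}=\hat\psi^{-1}\int\psi(t+b)\,e^{-i\xi b}\,db .$$

Let $g\ne0$ be a real smooth function supported in a ball inside $K\setminus\bar S$. By Fourier inversion, $g(x)=\int\gamma(w)e^{i\xi w\cdot x}dw$ for a Schwartz function $\gamma$. For $x$ in a ball $\mathcal B\supset S\cup K$ it follows that

$$g(x)=\iint_{|b|\le C(1+|w|)}\psi(w\cdot x+b)\,\operatorname{Re}\big[\hat\psi^{-1}\gamma(w)e^{-i\xi b}\big]\,db\,dw .$$

This is an integral against a finite signed measure. Drawing $k$ points from its normalised total variation gives an unbiased estimate of $g$ with mean squared error at most $C/k$ in $L^2(\mathcal B)$. Some realisation $F\in\mathcal N_{(D+2)k}$ therefore has $\|F\|_S^2\le C/k$ and, for large $k$, $\|F\|_K^2\ge c$. Hence $\Gamma_{(D+2)k}\ge ck$. ∎

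### A.6 Proof of Theorem 5

We use the unit-by-unit variance decomposition of Foong et al. (2020). A unit with output weight $a$ and pre-activation $z(y)=w\cdot y+b$ contributes

$$\operatorname{Var}(a)\,\mathbb E\,z(y)_+^2+(\mathbb Ea)^2\operatorname{Var}z(y)_+$$

to $v(y)$. The first term, like the constant $\operatorname{Var}b_0$, is convex and nonnegative. It satisfies the claimed inequality because $A\ge1$.

For the second term, write $z(y)\sim\mathcal N(m(y),s(y)^2)$. Here $m$ is affine and $s(y)=(\sigma_0^2+\sum_j\sigma_j^2y_j^2)^{1/2}$ is convex. By the definition of $A$,

$$s(x)^2\le A(x,p^i)\,s(p^i)^2\qquad\text{for all }i. \tag{7}$$

We may assume that $s(x)>0$, and then $s(p^i)>0$ for all $i$. Put $V(m,s):=\operatorname{Var}(m+sZ)_+=s^2\nu(m/s)$, where

$$\nu(t)=\tfrac12\,\mathbb E\big((t+Z)_+-(t+Z')_+\big)^2$$

and $Z'$ is an independent copy of $Z$. The integrand is nondecreasing in $t$, and hence so is $\nu$. For $t=m/s\ge0$, differentiation gives

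$$\partial_sV=2s\big[\Phi(t)-t\,\Phi'(t)\Phi(t)-\Phi'(t)^2\big]>0,$$

because $t\Phi'(t)\le1/4$ and $\Phi'(t)^2\le\Phi(t)/\pi$.

It suffices to find one index $i$ with $V(m(x),s(x))\le A(x,p^i)\,V(m(p^i),s(p^i))$. Put $t:=m(x)/s(x)$. By (7) and the monotonicity of $\nu$, any index with $m(p^i)/s(p^i)\ge t$ will do.

If $t<0$, the function $m-ts$ is convex and vanishes at $x$. It is therefore nonnegative at some $p^i$, as required.

If $t\ge0$, choose $i$ with $m(p^i)\ge m(x)$. When $s(p^i)\le s(x)$ we again have $m(p^i)/s(p^i)\ge t$. When $s(p^i)>s(x)$, monotonicity of $V$ in both arguments gives $V(m(x),s(x))\le V(m(p^i),s(p^i))$. Summing over units proves the inequality.

For the converse, fix $i$ and choose an affine function $\ell$ that is positive at $p^i$ and $x$ and negative at the other vertices. Consider the single-unit networks $(\lambda\ell(y)+Z)_+$ and $(\lambda\ell(y)+Zy_j)_+$. As $\lambda\to\infty$, the variance at the other vertices tends to zero. The pair $(v(x),v(p^i))$ tends to $(1,1)$ for the first network and to $(x_j^2,(p^i_j)^2)$ for the second. Hence $B_i\ge A(x,p^i)$. ∎

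## References

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993.

C. Blundell, J. Cornebise, K. Kavukcuoglu and D. Wierstra. Weight uncertainty in neural networks. *ICML*, 2015.

B. Coker, W. P. Bruinsma, D. R. Burt, W. Pan and F. Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. *AISTATS*, 2022. arXiv:2202.11670.

S. Farquhar, L. Smith and Y. Gal. Liberty or depth: Deep Bayesian neural nets do not need complex weight posterior approximations. *NeurIPS*, 2020. arXiv:2002.03704.

A. Y. K. Foong, Y. Li, J. M. Hernández-Lobato and R. E. Turner. 'In-between' uncertainty in Bayesian neural networks. arXiv:1906.11537, 2019.

A. Y. K. Foong, D. R. Burt, Y. Li and R. E. Turner. On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*, 2020. arXiv:1909.00719.

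Y. Gal and Z. Ghahramani. Dropout as a Bayesian approximation: Representing model uncertainty in deep learning. *ICML*, 2016.

L. Hörmander. *The Analysis of Linear Partial Differential Operators*, Volumes I and II. Springer, 1983.

K. Mahler. On some inequalities for polynomials in several variables. *Journal of the London Mathematical Society*, 37:341–344, 1962.

V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25:81–91, 1999.

T. Matsubara, C. J. Oates and F.-X. Briol. The ridgelet prior: A covariance function approach to prior specification for Bayesian neural networks. *Journal of Machine Learning Research*, 22, 2021.

H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8(1):164–177, 1996.

N. Murata. An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks*, 9(6):947–956, 1996.

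F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5(4):3–66, 1993.

B. E. Petersen, K. T. Smith and D. C. Solmon. Sums of plane waves, and the range of the Radon transform. *Mathematische Annalen*, 243:153–161, 1979.

A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.
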